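# On the attainable order of approximations for the optimal design of beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best order of accuracy that designs with $N$ monotone pieces can guarantee for a class of fixed beam design problems with a slope bound and continuum constraints. Such designs include splines with free knots and degrees. The error is the larger of the excess cost and the constraint violation. With self-weight and $C^{1,1}$ cost and constraint functions, the order is two, and a trapezoidal scheme attains it. Without self-weight, and with one more derivative of the data, the order is three, and problem-dependent piecewise algebraic designs attain it. In both cases, each higher order fails on some problem with polynomial data.

**Keywords**

Optimal design, consistent approximations, order barriers, chattering

## 1 INTRODUCTION

Optimal design problems with continuum constraints are usually solved through a sequence of finite-dimensional problems. Kirjner-Neto and Polak (1994) constructed such a sequence for a fixed Euler-Bernoulli beam, within the theory of consistent approximations of Polak (1993). They use piecewise affine depths, Euler's method, and a constraint relaxation proportional to the square root of the mesh size. Their estimates give order $1/2$ for the larger of the excess cost and the constraint violation. They leave open whether a scheme of higher order would be worthwhile.

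The beam problem is a state-constrained control problem, affine in the slope of the depth. Error estimates such as those of Dontchev and Hager (2001), Dontchev, Hager and Veliov (2000), and Hager et al. (2016) assume coercivity and a regular solution. Veliov (1997) obtains second order estimates for certain control systems without regularity of the optimal control, by matching local integrals of the control. That idea underlies our upper bounds. It is also known that solutions can oscillate infinitely often (see, e.g., Robbins (1980)). In Fuller's classical example, however, the cost error decays exponentially in the number of oscillations retained; see Caponigro et al. (2018), who prove more general upper bounds under controllability assumptions. One might therefore expect adaptive methods to reach arbitrarily high order when the data are polynomial.

In this paper, we show that they cannot, and we find the exact limits. Our lower bounds apply to every design with $N$ monotone pieces, however it is computed.

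- **With self-weight, the limit is two.** For $C^{1,1}$ cost and constraint functions, a trapezoidal scheme attains this order with no constraint qualification. Each higher order fails on a strictly feasible polynomial problem whose constraints are affine in the moment, shear force and deflection.
- **Without self-weight, the limit is three.** Given one more derivative of the data, piecewise algebraic designs attain this order. Each higher order fails on a polynomial problem, which in this case has an equality constraint.

The third order result is an approximation theorem rather than an algorithm, since its designs are built from a minimizer. All the limits are worst-case limits over the problem class, and the degrees of our polynomial examples grow as the limit is approached.

## 2 FIXED BEAM DESIGN PROBLEMS

**Beam model** We use the model of Kirjner-Neto and Polak (1994). The beam has length $L$, modulus $E$ and width $b$, and we set $\kappa\triangleq 12/(Eb)$. Its depth belongs to

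$$H_{ad}\triangleq\{h\in C[0,L]\mid \alpha\le h\le\beta,\ h \text{ is }\gamma\text{-Lipschitz}\},\tag{2.1}$$

where $0<\alpha<\beta$ and $\gamma>0$. The bending moment $M$, shear force $V$ and deflection $y$ are determined by

$$M''=m-Kh,\qquad V=-M',\qquad y''=\kappa M/h^3,\qquad y=y'=0\ \text{ at }0\text{ and }L.\tag{2.2}$$

The applied load $m$ is piecewise Lipschitz. We call the finitely many ends of its pieces, including $0$ and $L$, *break points*. The constant $K\ge0$ accounts for self-weight.

**Problem formulation** We consider the problem

$$\mathbf P\qquad \min_{h\in H_{ad}}\{f(h)\mid\psi(h)\le0\},\tag{2.3a}$$

$$f(h)\triangleq\int_0^L\phi^0(h,M,V,y,x)\,dx,\qquad \psi(h)\triangleq\max_{1\le j\le q}\ \max_{x\in[0,L]}\phi^j(h,M,V,y,x),\tag{2.3b}$$

where $h,M,V,y$ are evaluated at $x$. Writing the constraints as $\phi^j+1\le1$ gives the positive right hand sides required in the cited paper. We say that a function is $C^{r,1}$ if its derivatives of order $r$ are Lipschitz on bounded sets.

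**Assumption 2.1.** The functions $\phi^j$ are $C^{1,1}$, and $\mathbf P$ has a feasible design. □

Throughout, $c$ and $C$ denote positive constants that may depend on the problem, but not on $N$ or on the design.

**Lemma 2.2.** For $h,\tilde h\in H_{ad}$, let $M$ be the moment of $h$, and let

$$D(x)\triangleq\int_0^x(x-t)M(t)\,[\tilde h(t)^{-3}-h(t)^{-3}]\,dt,\tag{2.4a}$$

$$\delta\triangleq K\max_x\Big|\int_0^x(\tilde h-h)\Big|+\|D\|_\infty+|D'(L)|.\tag{2.4b}$$

Then the moments, shear forces and deflections of $h$ and $\tilde h$ differ uniformly by at most $C\delta$.

*Proof.* We have $\tilde M-M=M_1+p$, where $M_1(x)=-K\int_0^x\int_0^t(\tilde h-h)$ and $p$ is affine. Also,

$$\kappa^{-1}(\tilde y-y)(x)=D(x)+\int_0^x(x-t)(M_1+p)\tilde h^{-3}\,dt.\tag{2.5}$$

This function and its derivative vanish at $L$. Hence the integrals of $p\tilde h^{-3}$ against $1$ and $L-t$ are $O(\delta)$, so that $\beta^{-3}\|p\|_2^2\le\int p^2\tilde h^{-3}\le C\delta\|p\|_2$. Both coefficients of $p$ are therefore $O(\delta)$, and (2.5) completes the proof. □

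In particular, $M,V,y$ are uniformly bounded, and $f$ and $\psi$ are continuous on the compact set $H_{ad}$. Thus $\mathbf P$ has a minimizer. We denote its value by $\hat f$.

**Definition 2.3.** Let $S_N$ be the set of $h\in H_{ad}$ for which $[0,L]$ can be divided into at most $N$ intervals on each of which $h$ is monotone. We define the error of a design, and the best error in $S_N$, by

$$F(h)\triangleq\max\{f(h)-\hat f,\ \psi(h)\}\ge0,\qquad e_N\triangleq\inf_{h\in S_N}F(h).\tag{2.6}$$

□

An admissible piecewise polynomial whose pieces have degrees at most $n_i\ge1$ belongs to $S_N$ with $N=\sum n_i$, wherever its knots lie. Lower bounds on $e_N$ therefore apply to free-knot, $hp$ and polynomial spectral methods.

Given $h\in H_{ad}$, with response $M,V,y$, we will use the *frozen functions*

$$G^j(x,\zeta)\triangleq\phi^j(\zeta,M(x),V(x),y(x),x),\qquad \zeta\in[\alpha,\beta].\tag{2.7}$$

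By (2.2), they are $C^{1,1}$ between break points, uniformly in $h$.

## 3 SECOND ORDER APPROXIMATIONS

**Discretization** Let $\Delta\triangleq L/N$. We divide each interval between successive break points into the least possible number of equal cells of length at most $\Delta$. Let $x_k$ be the nodes, and let $H_{ad,N}$ consist of the designs in $H_{ad}$ that are affine on each cell.

The solution of (2.2) is given by

$$M_c'(x)=-\int_x^L(m-Kh),\qquad M_c(x)=-\int_x^LM_c',\qquad M=M_c+p,\tag{3.1a}$$

$$\int_0^L(1,x)(M_c+p)h^{-3}\,dx=0,\qquad y'(x)=\kappa\int_0^xMh^{-3},\qquad y(x)=\int_0^xy',\tag{3.1b}$$

where $p$ is affine. We evaluate the first integral in (3.1a) exactly, which requires only a primitive of $m$. We replace all other integrals, including the cost, by trapezoidal sums, and take the maximum in (2.3b) over the nodes. This defines $f_N$, $\psi_N$ and the approximating problems

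$$\mathbf P_N\qquad\min_{h\in H_{ad,N}}\{f_N(h)\mid\psi_N(h)\le\varepsilon_N\}.\tag{3.2}$$

**Lemma 3.1.** (a) For every $h\in H_{ad}$ there is an $h_N\in H_{ad,N}$ such that

$$\|h_N-h\|_\infty\le C\Delta,\qquad |f(h_N)-f(h)|\le C\Delta^2,\qquad\psi(h_N)\le\psi(h)+C\Delta^2.\tag{3.3}$$

(b) On $H_{ad,N}$, we have $|f_N-f|+|\psi_N-\psi|\le C\Delta^2$.

*Proof.* (a) At a break point, set $h_N(x_k)=h(x_k)$. At any other node, let $h_N(x_k)$ be the mean of $h$ over the window $W_k$ between the midpoints of the two adjacent cells. Successive values differ by at most $\gamma$ times the cell length. Hence $h_N\in H_{ad,N}$ and $\|h_N-h\|_\infty\le C\Delta$.

Let $G(x,\zeta)$ be continuous, and $C^{1,1}$ between break points. In the Taylor expansion of $G(x,h(x))$ about $(x_k,h_N(x_k))$, the linear terms have mean zero on $W_k$. Therefore

$$G(x_k,h_N(x_k))=\frac1{|W_k|}\int_{W_k}G(x,h(x))\,dx+O(\Delta^2).\tag{3.4}$$

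On each cell, $G(x,h_N(x))$ is within $C\Delta^2$ of its affine interpolant. Moreover, the windows contained in $[0,x]$ cover all of it except a set of length $O(\Delta)$, on which $G(\cdot,h_N)-G(\cdot,h)=O(\Delta)$. Summing (3.4), and also taking its maximum, we obtain

$$\max_x\Big|\int_0^x[G(t,h_N)-G(t,h)]\,dt\Big|\le C\Delta^2,\qquad \max_xG(x,h_N)\le\max_xG(x,h)+C\Delta^2.\tag{3.5}$$

The choices $G=\zeta$ and $G=M(x)\zeta^{-3}$ give $\delta\le C\Delta^2$ in Lemma 2.2. The choices $G=G^j$ then give (3.3).

(b) For $h\in H_{ad,N}$, each integrand to which we apply the trapezoidal rule is uniformly $C^{1,1}$ on every cell. The discrete system for $p$ is uniformly positive definite, because the trapezoidal sum of $p^2h^{-3}$ is at least $\beta^{-3}\int p^2$. Thus the nodal errors in $M,V,y$ are $O(\Delta^2)$. The functions $G^j(x,h(x))$ are also uniformly $C^{1,1}$ on every cell, which proves (b). □

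**Theorem 3.2.** Under Assumption 2.1, there is a $C_0$ such that, if $C_0\Delta^2\le\varepsilon_N\to0$, then the problems $\mathbf P_N$ are feasible and converge epigraphically to $\mathbf P$. Their global minimizers satisfy $F(\hat h_N)\le\varepsilon_N+C\Delta^2$. In particular, $e_N\le CN^{-2}$.

*Proof.* If $h$ is feasible, Lemma 3.1 gives $h_N\to h$ with $\psi_N(h_N)\le C_0\Delta^2$ and $|f_N(h_N)-f(h)|\le C\Delta^2$. Conversely, by Lemma 3.1(b) and continuity, the limit of any convergent subsequence of feasible designs for the $\mathbf P_N$ is feasible for $\mathbf P$, and the costs converge. These two properties give epi-convergence.

Taking $h$ to be a minimizer gives $f_N(\hat h_N)\le\hat f+C\Delta^2$, and Lemma 3.1(b) then bounds $F(\hat h_N)$. Finally, the mesh has at most $N+C$ cells. □

## 4 ORDER BARRIERS FOR POLYNOMIAL DATA

The parameters $\kappa,L,\alpha,\beta,\gamma$ remain arbitrary. Fix $d\in(\alpha,\beta)$ with $(d/\alpha)^3\le2$, and a constant load $m\le0$ with $\omega\triangleq Kd-m>0$. The uniform beam $h\equiv d$ has the response

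$$\bar M=-R,\qquad \bar V=R',\qquad\bar y=-\frac{\kappa\omega}{24d^3}x^2(L-x)^2,\qquad R\triangleq\frac{\omega}{12}(6x^2-6Lx+L^2).\tag{4.1}$$

Note that $R>0$ on $[0,L/5]$ and on $[4L/5,L]$.

**Beams with self-weight** Suppose that $K>0$. For $h\in H_{ad}$, define

$$u\triangleq h/d-1,\qquad U\triangleq(\bar M-M)/(Kd),\qquad z\triangleq d^3(\bar y-y)/\kappa.\tag{4.2}$$

Then $U'=(V-\bar V)/(Kd)$, $U''=u$, and

$$z''=-3RU''+R\rho(u)+KdU(1+u)^{-3},\qquad \rho(u)\triangleq(1+u)^{-3}-1+3u.\tag{4.3}$$

On the admissible range, $cu^2\le\rho(u)\le Cu^2$. We integrate (4.3) against $x-t$, and integrate the first term by parts twice. This gives, for $0\le x\le L/5$,

$$z(x)+3R(x)U(x)=T(x)+O\Big(|U(0)|+|U'(0)|+\int_0^x|U|\Big),\tag{4.4a}$$

$$T(x)\triangleq\int_0^x(x-t)R\rho(u)\,dt.\tag{4.4b}$$

The term $T$ is a quadratic drift of fixed sign, of the kind that obstructs local controllability in Beauchard and Marbach (2018). We will require this drift to be present while keeping the primitive $U'$ of $u$ small. Only a rapidly oscillating depth can meet both requirements.

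For an integer $k\ge3$ and constants $a,A>0$, consider two systems of constraints on $[0,L]$:

$$|U'|\le U+Ax^{2k},\qquad U\ge-Ax^{2k+3},\qquad z+RU\ge ax^{2k+2}-Ax^{2k+3},\tag{4.5}$$

$$|U'|\le Ax^{2k},\qquad |U|\le Ax^{2k+3},\qquad z\ge ax^{2k+2}-Ax^{2k+3}.\tag{4.6}$$

Each absolute value stands for two inequalities. Both systems are affine in $(M,V,y)$, with polynomial coefficients. System (4.6) simply places polynomial bounds on $V$, $M$ and $y$.

**Lemma 4.1.** There are constants $a,A>0$ and a continuous family $h^s\in H_{ad}$, $0\le s\le s_0$, such that $h^0$ satisfies (4.5) and (4.6), and $h^s$ satisfies (4.5) strictly for $s>0$.

*Proof.* Let $U$ be small in $C^{2,1}[0,L]$. Then $h=d(1+U'')$ is admissible, and $\bar M-KdU$ is its bending moment provided that

$$\Gamma(U)\triangleq\int_0^L(1,x)(R+KdU)(1+U'')^{-3}\,dx=0.$$

The map $\Gamma$ is smooth near $0$, and $\Gamma(0)=0$. We claim that $D\Gamma(0)$ maps $C_c^\infty(0,L)$ onto $\mathbb R^2$. Otherwise, some nonzero $p=p_0+p_1(x-L/2)$ would satisfy

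$$0\equiv Kdp-3(pR)''=(Kd-3\omega)p_0+(Kd-9\omega)p_1(x-L/2),$$

which is impossible because $\omega\ge Kd>0$. Choose $B_1,B_2\in C_c^\infty(0,L)$ with independent images under $D\Gamma(0)$.

The function $W(x)\triangleq x^{3k}\sin(x^{1-k})$ is $C^{2,1}$ on $[0,L]$, with

$$W'=O(x^{2k}),\qquad W''=-(k-1)^2x^k\sin(x^{1-k})+O(x^{2k-1}).$$

By the Implicit Function Theorem, there are smooth functions $\sigma_i(s,\tau)$, vanishing at the origin, such that $U^s=s+\tau W+\sigma_1B_1+\sigma_2B_2$ satisfies $\Gamma(U^s)=0$. Fix a small $\tau>0$, and let $h^s=d(1+(U^s)'')$.

Near $x=0$, we have $U^s=s+\tau W$ and $u=\tau W''$. The mean of $\sin^2(t^{1-k})$ over $[x/4,x/2]$ tends to $1/2$ as $x\to0$, so $T(x)\ge cx^{2k+2}$ for small $x$. Since $|W|\le x^{3k}$ and $3k\ge2k+3$, (4.4) yields $a>0$ and $\ell\in(0,L/5]$ such that both $z^0$ and $z^0+RU^0$ are at least $ax^{2k+2}$ on $[0,\ell]$. We may assume that $B_1=B_2=0$ there.

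For large $A$, the design $h^0$ therefore satisfies both systems on $[0,\ell]$. On this interval, $U^s=U^0+s$, and $z^s\ge z^0$ by (4.3). Hence (4.5) is strict there when $s>0$. On $[\ell,L]$, all the inequalities are strict once $A$ is large enough. □

**Lemma 4.2.** For any $a,A>0$ there is a $c>0$ with the following property. If $h\in S_N$ satisfies $U(0)\le\varepsilon$ and violates (4.5) by at most $\varepsilon\ge0$, then $\varepsilon\ge cN^{-(2k+2)/(k-1)}$.

*Proof.* Let $\xi=\eta N^{-1/(k-1)}$, where $\eta>0$ is small, and suppose that $\varepsilon\le\eta\xi^{2k+2}$. The constants below do not depend on $\eta$.

The first two constraints, at $x=0$, give $|U(0)|\le\varepsilon$ and $|U'(0)|\le2\varepsilon$. By the first constraint and Gronwall's inequality, $U\le C\xi^{2k}$ on $[0,\xi]$, and hence $|U'|\le C\xi^{2k}$ there.

The mean of $u=U''$ over any subinterval of length $\xi^k$ is thus $O(\xi^k)$. Since $u$ is Lipschitz, $|u|\le C\xi^k$ on $[0,\xi]$. Also, $[0,\xi]$ splits into at most $2N$ intervals on which $u$ does not change sign, and $\int|u|\le C\xi^{2k}$ on each. Therefore, for $x\le\xi$,

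$$T(x)\le C\xi\int_0^\xi u^2\le CN\xi^{3k+1}\le C\eta\xi^{2k+2}.\tag{4.7}$$

Let $U_*=\max_{[0,\xi]}|U|$. The second constraint gives $|U|\le U+C\eta\xi^{2k+2}$ on $[0,\xi]$. Combining this with the third constraint, (4.4) and (4.7), we obtain

$$2R(x)|U(x)|+ax^{2k+2}\le C\eta\xi^{2k+2}+C\xi U_*,\qquad 0\le x\le\xi.\tag{4.8}$$

For small $\eta$, evaluation at a point where $|U|=U_*$ gives $U_*\le C\eta\xi^{2k+2}$. Evaluation at $x=\xi$ then gives $a\le C\eta$, which is false for small $\eta$. □

**Theorem 4.3.** Let $K>0$, $k\ge3$ and $\nu=2+4/(k-1)$, and take $a,A$ from Lemma 4.1.

(a) The problem of minimizing $U(0)$, equivalently the support moment $-M(0)$, subject to (4.5), is of the form $\mathbf P$ with polynomial data. It has strictly feasible designs converging to a minimizer, and $e_N\ge cN^{-\nu}$ for all $N$.

(b) System (4.6) is feasible, but $\psi(h)\ge cN^{-\nu}$ for all $N$ and all $h\in S_N$. Hence $e_N\ge cN^{-\nu}$ for every cost, including the weight.

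*Proof.* (a) The cost has the required form, since $U(0)=L^{-1}\int_0^L[U-(L-x)U']\,dx$. Feasibility implies $U(0)\ge0$, and $h^0$ attains equality. Thus $\hat f=0$, and Lemma 4.2 applies with $\varepsilon=F(h)$.

(b) If $h$ violates (4.6) by at most $\varepsilon$, then $U(0)\le\varepsilon$, and $h$ violates (4.5), with a larger constant $A$, by at most $C\varepsilon$. Lemma 4.2 applies again. □

Part (b) shows that the exponent of the relaxation $C_0\Delta^2$ in Theorem 3.2 cannot be increased, even with exact integration and freely chosen knots and degrees.

**Beams without self-weight** When $K=0$, the shear force no longer records the primitive of $h$. We use the deflection, which involves one more integration.

**Theorem 4.4.** Let $K=0$, and let $k\ge2$ be an integer. For the problem

$$\min_{h\in H_{ad}}\Big\{-\int_0^L(h-d)^2dx\ \Big|\ \pm(M-\bar M)\le0,\ \ \pm(y-\bar y)\le\kappa d^{-3}x^{3k}\Big\},\tag{4.9}$$

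we have $e_N\ge cN^{-3-3/(k-1)}$ for all $N$.

*Proof.* We show that a nearly feasible design in $S_N$ can be changed into a feasible design of appreciably lower cost.

*Step 1: change of variables.* Let $w=(d/h)^3-1$. Then $h\in H_{ad}$ if and only if $w$ is Lipschitz and

$$w_-\le w\le w_+,\qquad |w'|\le\lambda(1+w)^{4/3}\quad\text{a.e.},\tag{4.10}$$

where $\lambda=3\gamma/d$ and the constants $w_\pm$ satisfy $-1<w_-<0<w_+\le1$. In this proof, define $z$ by $z''=Rw$ and $z(0)=z'(0)=0$. An admissible design is feasible if and only if $|z|\le x^{3k}$ and $z(L)=z'(L)=0$.

We will choose a small $\ell\le\min\{1/2,L/5\}$, and then a small $\eta\le\ell/8$. Constants are independent of $\eta$, and also of $\ell$ until it is fixed. Let $\xi=\eta N^{-1/(k-1)}$ and $X=x+\xi$. Suppose that $h\in S_N$ has $F(h)\le\eta\xi^{3k}$. Since $d^3(\bar y-y)''/\kappa=z''-(M-\bar M)(1+w)$, we have, for small $\eta$,

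$$|z|\le x^{3k}+\xi^{3k},\qquad|z(L)|+|z'(L)|\le C\eta\xi^{3k}.\tag{4.11}$$

Because $z''$ is uniformly Lipschitz, the quadratic Taylor polynomial of $z$ at a point $x\le\ell$ is $O(X^{3k})$ on $[x,x+X^k]$. Bounding its coefficients gives

$$|z'|\le CX^{2k},\qquad|z''|+|w|\le CX^k\qquad\text{on }[0,\ell].\tag{4.12}$$

*Step 2: a competitor.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define

$$s(x)=\xi+\int_0^x\chi(t/\xi)[1-\chi(2t/\ell)]\,dt,\qquad\theta=(\xi/s)^{3k}.$$

Then $0<\theta\le1$, $\theta=1$ on $[0,\xi]$, and $\theta$ is constant on $[\ell,L]$. On $[0,\ell]$, we have $X/3\le s\le\max\{x,\xi\}$ and $|\theta^{(i)}|\le C\theta X^{-i}$ for $i\le3$.

Let $z_1=\xi^{3k}\chi_1(x/\xi)\sin(x/\xi^k)$, where $\chi_1\in C_c^\infty(1/2,1)$ is a fixed nonzero function with sufficiently small $C^3$ norm. By (4.11), there is a $z_2$ supported in $[4L/5,L]$, with $\|z_2\|_{C^3}\le C\eta\xi^{3k}$, such that

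$$\tilde z\triangleq(1-\theta)z+z_1+z_2$$

vanishes at $L$ together with its derivative.

On $[0,\xi]$, we have $|\tilde z|=|z_1|\le x^{3k}$. For $x\ge\xi$, we have $(1-\theta)|z|\le x^{3k}+\xi^{3k}-\theta x^{3k}$. Here $\theta x^{3k}\ge\xi^{3k}$, and $\theta x^{3k}\ge2\xi^{3k}$ on the support of $z_2$. Hence $|\tilde z|\le x^{3k}$ everywhere.

*Step 3: admissibility.* We have $\tilde z''=R\tilde w$, where

$$\tilde w=(1-\theta)w+r,\qquad r=(z_1''+z_2''-2\theta'z'-\theta''z)/R.$$

The numerator vanishes on $[L/5,4L/5]$, where we set $r=0$. On $[0,\xi]$, the function $\tilde w=z_1''/R$ satisfies (4.10) by the choice of $\chi_1$.

On $[\xi,L]$, the values $(1-\theta)w$ lie in $[w_-+c\theta,\ w_+-c\theta]$. Convexity and the inequality $w/(1+w)\le1/2$ give

$$\lambda(1+(1-\theta)w)^{4/3}\ge\lambda(1+w)^{4/3}(1-2\theta/3)\ge(1-\theta)|w'|+c\theta.$$

By (4.11) and (4.12), the remaining terms satisfy $|r|+|r'|+|\theta'w|\le C(\ell^{k-1}+\eta)\theta$ on $[\xi,L]$. Thus $\tilde w$ satisfies (4.10) when $\ell$ and $\eta$ are small, and it defines a feasible design $\tilde h$. We now fix $\ell$.

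*Step 4: the cost.* For small $\eta$, the oscillation $z_1$ gives $\int_0^\xi(\tilde h-d)^2\ge c\xi^{2k+1}$. On $[0,\xi]$, we also have $(h-d)^2\le C\theta X^k|w|$. On $[\xi,L]$, we use

$$(h-d)^2-(\tilde h-d)^2\le C|w|\,|w-\tilde w|.$$

The right hand side is at most $C\theta X^k|w|$ on $[\xi,\ell]$, and at most $C\xi^{3k}$ on $[\ell,L]$. Therefore

$$f(h)-f(\tilde h)\ge c\xi^{2k+1}-C\xi^{3k}\Big(1+\int_0^\ell|z''|X^{-2k}dx\Big).\tag{4.13}$$

The interval $[0,\ell]$ splits into at most $2N$ intervals on which $z''$ does not change sign. Integrating by parts on each, and using (4.12), we bound the integral by $CN+C\log(1/\xi)$. Since $N\xi^{k-1}=\eta^{k-1}$ and $\xi\le\eta$, it follows for small $\eta$ that $f(h)-\hat f\ge c\xi^{2k+1}>\eta\xi^{3k}$. This contradiction proves that $e_N\ge\eta\xi^{3k}$. □

## 5 THIRD ORDER APPROXIMATIONS WITHOUT SELF-WEIGHT

To reach order three, we replace the depth on each cell by a simpler function that preserves three integrals and respects the pointwise constraints. The passage from smooth data to semi-algebraic sets through Taylor polynomials is a standard device (see Yomdin and Comte (2004)).

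The *complexity* of a semi-algebraic set, or of a function through its graph, is a bound on the number and degrees of the polynomials defining it. We use the following consequences of quantifier elimination and cylindrical decomposition (see Basu, Pollack and Roy (2006)). All the bounds are independent of the coefficients.

(i) A first-order formula of bounded length, applied to sets of bounded complexity, defines a set of bounded complexity.

(ii) A subset of $\mathbb R$ of bounded complexity has boundedly many boundary points. After boundedly many points are removed from its domain, a function of one variable of bounded complexity is $C^1$, and is constant or strictly monotone, on each remaining interval.

(iii) After boundedly many points are removed from the $x$-axis, a compact planar set of bounded complexity is, over each remaining interval, a finite disjoint union of bands $c_-(x)\le\zeta\le c_+(x)$. The functions $c_\pm$ are continuous and of bounded complexity.

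**Matching moments** In the next lemma, the essential point is that the complexity does not depend on the tolerance.

**Lemma 5.1.** Let $b_-\le b_+$ be $\gamma$-Lipschitz semi-algebraic functions of complexity at most $n$ on a compact interval $I$. Let $\mathcal L$ be the set of $\gamma$-Lipschitz functions between them. For every $u\in\mathcal L$ and $\varepsilon>0$, there is a semi-algebraic $\tilde u\in\mathcal L$, with complexity bounded in terms of $n$ alone, such that

$$\Big|\int_I(\tilde u-u)\Big|,\quad\Big|\int_Ix(\tilde u-u)\Big|,\quad\Big|\int_I(\tilde u^2-u^2)\Big|\ \le\ \varepsilon.\tag{5.1}$$

*Proof.* We rescale so that $\gamma=1$, and call the graphs of $b_\pm$ the *walls*. Let $\Pi v=\max\{b_-,\min\{v,b_+\}\}$ and $\mu(u)=(\int u,\int xu)$. A *zigzag* is a continuous function with finitely many maximal affine pieces, called *sides*, of slopes $\pm1$. Zigzags are uniformly dense among 1-Lipschitz functions, so we may assume that $u=\Pi v_0$ for a zigzag $v_0$.

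It suffices to find $u_\pm\in\mathcal L$ of bounded complexity with $|\mu(u_\pm)-\mu(u)|\le\varepsilon$ and $\|u_-\|_2\le\|u\|_2\le\|u_+\|_2$. A convex combination of $u_-$ and $u_+$ then satisfies (5.1).

*Step 1: construction of $u_-$.* Let $u_-$ minimize $\|w\|_2^2+\lambda|\mu(w)-\mu(u)|^2$ over the compact convex set $\mathcal L$. For large $\lambda$, comparison with $u$ gives the two required inequalities. The optimality condition says that $u_-$ is the $L_2$ projection onto $\mathcal L$ of some affine function $p$. If $|p'|\le1$, then $u_-=\Pi p$.

If $p'>1$, then $u_--p$ is strictly decreasing. Choose $x_0\in I$ such that $u_-\ge p$ for $x<x_0$ and $u_-\le p$ for $x>x_0$. The function $p_0=u_-(x_0)+x-x_0$ lies pointwise between $u_-$ and $p$, and hence so does $\Pi p_0$. By uniqueness of the projection, $u_-=\Pi p_0$. The case $p'<-1$ is symmetric. In each case, $u_-$ has bounded complexity.

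*Step 2: construction of $u_+$.* Consider the zigzags $v$ that have the initial value of $v_0$, have no more sides than $v_0$, and satisfy $\mu(\Pi v)=\mu(u)$. They form a compact set. Choose $v$ to maximize $\|\Pi v\|_2$ and, among the maximizers, to maximize $\int x^2\Pi v$. Let $u_+=\Pi v$.

Mark the ends of $I$ and boundedly many other points, so that on each remaining open interval $J$:

- either $b_-\equiv b_+$ or $b_-<b_+$;
- each wall is $C^1$, with slope identically $1$, identically $-1$, or everywhere in $(-1,1)$.

Along a side, both $v-b_-$ and $v-b_+$ are monotone. The part of the side where $b_-<v<b_+$ is therefore an interval. If this interval is nonempty, we call its closure an *edge*. An edge is *regular* if its closed side contains no marked point. Only boundedly many edges are not regular. On each interval left after removing the edges and the marked points, $u_+$ follows one wall. It is thus enough to bound the number of regular edges.

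We *shift* a regular edge by adding a small number $s$, of either sign, to the line of its side, and sliding the two corners along the neighbouring sides. This preserves the number of sides and the initial value. Over $J$, the line meets each wall at most once, and does so transversally. Hence the ends of the edge move continuously, and for any polynomial $G$,

$$\frac{\partial}{\partial s}\int_IG(x,\Pi v)\,dx=\int_{\text{edge}}G_\zeta(x,v)\,dx.\tag{5.2}$$

These derivatives are continuous under simultaneous shifts of several regular edges.

*Step 3: the midpoints are collinear.* For three regular edges, with lengths $l_i$ and midpoints $t_i$, the Jacobian of $(\mu(\Pi v),\|\Pi v\|_2^2)$ has the columns $l_i(1,t_i,2v(t_i))^T$. It is singular, by maximality. Thus all the points $(t_i,v(t_i))$ lie on the graph of one affine function $p$. We may assume that there are at least two regular edges. Then $|p'|<1$, since otherwise $v$ would be affine between interior points of different sides.

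From now on, *heights* are measured relative to $p$. The ends of a regular edge have heights $a$ and $-a$ for some $a>0$. By monotonicity along the side, the higher end is not on the lower wall, and the lower end is not on the upper wall.

Mark boundedly many further points, so that on each $J$ each function $b_\pm-p$ is constant or strictly monotone. We call the wall *level* or *tilted*, respectively. Only boundedly many edges cease to be regular.

*Step 4: loose edges.* Call a regular edge *loose* if no sufficiently small shift of it decreases $\Lambda\triangleq\|\Pi v-p\|_2^2$. By (5.2), $\partial\Lambda/\partial s$ is the length of the edge times the sum of the heights of its ends. If an end is not on a tilted wall, its height is a nondecreasing function of small $s$: it is the height of a corner, possibly truncated at a level wall. Consequently, every regular edge with no end on a tilted wall is loose.

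There are at most four loose edges. Otherwise, three of them lie on pairwise nonadjacent sides. Their shifts have disjoint supports, so small simultaneous shifts do not decrease $\Lambda$. The Jacobian of $(\mu(\Pi v),\int x^2\Pi v)$ with respect to these shifts is nonsingular, because a nonzero polynomial of degree at most two cannot have mean zero on three disjoint intervals. We can therefore increase $\int x^2\Pi v$ while keeping $\mu$ fixed. When $\mu$ is fixed, so is $\Lambda-\|\Pi v\|_2^2$. This contradicts the choice of $v$.

*Step 5: counting.* A *chain* is a maximal sequence of regular edges in which successive edges share an end. It lies over a single $J$, and its vertices have heights alternately $a$ and $-a$. A tilted wall contains at most one of these vertices. Hence a chain has at most four edges that are not loose, and it remains to bound the number of chains.

Discard the boundedly many chains that contain a loose edge or adjoin an edge that is not regular. Each remaining chain has both extremities on walls, and has a vertex on a tilted wall.

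If the other wall is level, then one extremity lies on it. This determines $a$, and hence the vertex on the tilted wall. There is at most one such chain over $J$.

If both walls are tilted, then the chain has one extremity on each and touches them nowhere else. It has an odd number of edges, and any inner edge would be loose. It is therefore a single edge, say on the line $x+s_*$; slope $-1$ is treated in the same way. Let $\mathcal A$ be the set of $s$ for which the line $x+s$ meets each wall exactly once over $J$, at opposite heights. This set has bounded complexity, and distinct edges give distinct points $s_*\in\mathcal A$.

After a small shift, our edge still runs from wall to wall. Indeed, at each end, either its side crosses the wall, or there is a corner on the wall. In the second case, the neighbouring side cannot enter the open strip there, since no other edge adjoins ours. It therefore runs along the wall, and the corner slides along the wall. If $s_*$ were interior to $\mathcal A$, then $\partial\Lambda/\partial s$ would vanish for all small shifts, and the edge would be loose. Thus $s_*$ is one of the boundedly many boundary points of $\mathcal A$. □

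**Theorem 5.2.** Suppose that $K=0$, that $m$ is piecewise $C^{1,1}$, that the $\phi^j$ are $C^{2,1}$, and that $\mathbf P$ is feasible. For every $N$ there is an $\tilde h\in H_{ad}$, consisting of at most $CN$ monotone semi-algebraic arcs of bounded complexity, with $F(\tilde h)\le CN^{-3}$. Hence $e_N\le CN^{-3}$.

*Proof.* Let $h$ be a minimizer, and use the mesh of Section 3, with the ends of the $C^{1,1}$ pieces of $m$ as break points. Since $V'=-m$ and $y''$ is Lipschitz, the frozen functions (2.7) are uniformly $C^{2,1}$ over each cell.

For a cell $I$ with left end $x_k$, let $Q^j$ be the quadratic Taylor polynomial of $G^j$ at $(x_k,h(x_k))$. We have $|G^j-Q^j|\le C_1\Delta^3$ on the box

$$\{(x,\zeta)\mid x\in I,\ \alpha\le\zeta\le\beta,\ |\zeta-h(x_k)|\le\gamma\Delta\}.$$

Let $\Omega$ be the part of the box where $Q^j\le C_1\Delta^3$ for $1\le j\le q$. It has bounded complexity and contains the graph of $h$ over $I$. On $\Omega$, we have $G^j\le2C_1\Delta^3$ for $1\le j\le q$.

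By (iii) and connectedness, $I$ splits into boundedly many intervals $I'$, over the interior of each of which the graph of $h$ lies in one band $c_-\le\zeta\le c_+$ of $\Omega$. Set $c_\pm=h$ at the ends of $I'$, and define

$$b_+(x)=\inf_{t\in I'}\{c_+(t)+\gamma|x-t|\},\qquad b_-(x)=\sup_{t\in I'}\{c_-(t)-\gamma|x-t|\}.$$

These functions are $\gamma$-Lipschitz, have bounded complexity, and satisfy $c_-\le b_-\le h\le b_+\le c_+$.

Apply Lemma 5.1 to $h$ on each $I'$, with $\varepsilon=\Delta^4$. The resulting functions agree with $h$ at the ends of their intervals. They therefore join into a design $\tilde h\in H_{ad}$ of the stated form, whose graph lies in the sets $\Omega$. By Taylor expansion and (5.1), any uniformly $C^{2,1}$ function $G$ satisfies, on every cell,

$$\Big|\int_I[G(x,\tilde h)-G(x,h)]\,dx\Big|\le C\Delta^4.\tag{5.3}$$

In particular, $D'(L)=O(\Delta^3)$ in (2.4). The complete cells in $[0,x]$ contribute $O(\Delta^3)$ to $D(x)$. So does the last, incomplete cell, since its length, $x-t$ and $\tilde h-h$ are all $O(\Delta)$. Because $K=0$, Lemma 2.2 shows that the responses of $h$ and $\tilde h$ differ by $O(\Delta^3)$. The definition of $\Omega$ now gives $\psi(\tilde h)\le C\Delta^3$, and (5.3) with $G=G^0$ gives $|f(\tilde h)-\hat f|\le C\Delta^3$. □

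Theorems 3.2, 4.3, 4.4 and 5.2 together determine the attainable order.

**Corollary 5.3.** Fix $\kappa,L,\alpha,\beta,\gamma$ and $K$. The estimate $e_N=O(N^{-\nu})$ holds for every feasible problem $\mathbf P$ with polynomial $m$ and $\phi^j$ if and only if $\nu\le2$ when $K>0$, and if and only if $\nu\le3$ when $K=0$. □

**Fixed subspaces** A standard width argument shows that subspaces chosen in advance cannot, in general, give order three uniformly over a bounded family of data.

**Proposition 5.4.** Suppose that $\gamma L\le\beta-\alpha$. For $a\in[L/3,2L/3]$, let $\sigma_a=x(L-x)(x-a)$, and consider the problem of minimizing $\int_0^L\sigma_a'h$ over $H_{ad}$. There is a $c>0$ such that, for every $N$-dimensional subspace $Y\subset C[0,L]$, one of these problems has excess cost at least $cN^{-2}$ throughout $Y\cap H_{ad}$.

*Proof.* Integration by parts shows that the optimal slope is $g_a=\gamma\operatorname{sgn}(x-a)$, and that the excess cost is $\int|\sigma_a|\,|h'-g_a|$. Since $|\sigma_a|\ge\sqrt\varepsilon$ outside a set of measure $C\sqrt\varepsilon$, an excess of at most $\varepsilon$ implies $\|h'-g_a\|_1\le C\sqrt\varepsilon$.

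Suppose that such designs $h_i\in Y\cap H_{ad}$ exist for $N+2$ equally spaced values $a_i$ from $L/3$ to $2L/3$. The $N+1$ functions $g_{a_i}-g_{a_{i+1}}$ have essentially disjoint supports and $L_1$ norms $2\gamma L/(3N+3)$. If $2C\sqrt\varepsilon$ is smaller than this number, the triangle inequality shows that the $N+1$ functions $h_i'-h_{i+1}'$ are linearly independent. This contradicts $\dim Y=N$. □
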